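# Local Algorithms for Effective Resistance under Arbitrary Edge Additions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding edges to a graph can only lower its effective resistances, but it can destroy the fast mixing on which local algorithms for estimating them rely. We ask how many queries are needed when the input is an arbitrary supergraph of a given *backbone* $H$.

For every bounded-degree backbone we determine the randomized query complexity up to polylogarithmic factors, and the deterministic one up to constant factors, allowing a constant rescaling of the additive error $\varepsilon$. Both are governed by the resistances between large vertex sets of $H$. For an expander backbone the answers are $\Theta(\varepsilon^{-4/3})$ and $\Theta(\varepsilon^{-2})$, whereas earlier bounds can be as large as the number of vertices. We also characterize the families closed under adding edges that admit constant-query algorithms.

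## 1 Introduction

The effective resistance $R_G(s,t)$ is a standard measure of how well two vertices of a network are connected. Peng, Lopatta, Yoshida and Goranci [14] showed that, if random walks on $G$ mix quickly, it can be estimated within additive error $\varepsilon$ from a small part of $G$. Pointing to the path graph, they suggested that a mixing assumption is needed. Later work has essentially settled the complexity in terms of the spectral gap [7].

Fast mixing is a fragile assumption, however. Take a bounded-degree expander on $n$ vertices, split it into two halves, and turn each half into a clique. No resistance increases, yet the spectral gap falls to $O(1/n)$ and the bounds of [7, 14] become at least linear in $n$. Small gaps also occur in practice: the Facebook graph used in [14] has a gap of about $0.0008$ [6]. This leads to a question that, to our knowledge, has not been studied:

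> *How hard can it become to estimate $R_G(s,t)$ locally if an adversary may add any edges to the graph?*

All graphs are connected, simple and unweighted. We work in the adjacency list model, where the algorithm knows $n$ and can ask for:

- the degree of a vertex;
- the $i$-th neighbor of a vertex;
- a uniformly random vertex.

Write $G\supseteq H$ if $G$ arises from $H$ by adding edges. Let $q(H,\varepsilon)$ be the least number of queries with which an algorithm can return $R_G(s,t)\pm\varepsilon$ with probability at least $9/10$, for all $G\supseteq H$ and all $s,t$. Define $q_{\det}(H,\varepsilon)$ likewise for deterministic algorithms.

**Our contributions.** The *resistance profile* $N_H(r)$ is the largest $k$ for which $H$ has two disjoint sets of $k$ vertices with effective resistance at least $r$ between them. It is $0$ if there is no such $k$. Put

$$Q_H(\varepsilon)=\sup_{\varepsilon\le r\le\varepsilon^{2/3}}\frac{N_H(r)^2\,r^3}{\varepsilon^2}.$$

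**Theorem 1.1.** *For every $\Delta$ there are constants $c,C>0$ such that, for every $H$ with maximum degree at most $\Delta$ and $n\ge C$, and every $\varepsilon\le c$,*

$$q(H,c\varepsilon)\ge c\,Q_H(\varepsilon),\qquad q(H,C\varepsilon)\le C\,Q_H(\varepsilon)\log^4Q_H(\varepsilon),$$

$$q_{\det}(H,c\varepsilon)\ge c\,N_H(\varepsilon)^2,\qquad q_{\det}(H,C\varepsilon)\le C\,N_H(\varepsilon)^2 .$$

The degrees of $G$ are unrestricted. The table evaluates the theorem for $n$ large in terms of $\varepsilon$, omitting constants and logarithms. The profiles are computed in Section 3 and the appendix.

| Backbone | $N_H(r)$ | Randomized | Deterministic |
|---|---|---|---|
| expander | $r^{-1}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-2}$ |
| torus of dimension $d\ge6$ | $r^{-d/(d-2)}$ | $\varepsilon^{-4d/(3d-6)}$ | $\varepsilon^{-2d/(d-2)}$ |
| torus of dimension $3\le d\le6$ | $r^{-d/(d-2)}$ | $\varepsilon^{-(d+2)/(d-2)}$ | $\varepsilon^{-2d/(d-2)}$ |
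| path | $n$ | $n^2$ | $n^2$ |

Theorem 1.1 concerns queries only. Its algorithms preprocess $H$, and we do not bound the time this takes. For expander backbones we need neither $H$ nor the logarithms. Recall that the *algebraic connectivity*, the second smallest eigenvalue of the unnormalized Laplacian, cannot decrease when edges are added.

**Theorem 1.2.** *Given a lower bound $a\in(0,1]$ on the algebraic connectivity of $G$, one can estimate $R_G(s,t)$ within $\varepsilon\le1$, with probability at least $9/10$, using*

$$O\big(a^{-2}\varepsilon^{-4/3}+a^{-2}\varepsilon^{-1}\log^4(2/(a\varepsilon))\big)$$

*queries, or deterministically using $O(a^{-2}\varepsilon^{-2})$ queries. Both algorithms perform $\mathrm{poly}(1/(a\varepsilon))$ arithmetic operations.*

For fixed $a$ these bounds are $O(\varepsilon^{-4/3})$ and $O(\varepsilon^{-2})$, and Theorem 1.1 shows that both are optimal. With a constant spectral gap the randomized complexity is $\tilde\Theta(\varepsilon^{-2/3})$ [7]. Thus the adversary can square the cost, but cannot make it depend on $n$. This is special to additive error: constant relative error costs $\Omega(n)$ queries over every bounded-degree backbone (Corollary 5.3).

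Finally, we identify the condition that takes the place of fast mixing. Let $L$ be the Laplacian, $D$ the degree matrix, $P$ the transition matrix of the simple random walk, and $\chi=\mathbf 1_s-\mathbf 1_t$.

**Theorem 1.3.** *For a family $\mathcal F$ of graphs closed under adding edges, the following are equivalent.*

1. *For every $\varepsilon>0$, a bounded number of queries suffices to estimate $R_G(s,t)$ within $\varepsilon$ for all $G\in\mathcal F$ and all $s,t$.*
2. *$\sup_{G\in\mathcal F}N_G(r)<\infty$ for every $r>0$.*
3. *The series $\frac12\sum_{i\ge0}\langle\chi,(\frac{I+P}2)^iD^{-1}\chi\rangle$ converges to $R_G(s,t)$ uniformly over $G\in\mathcal F$ and $s,t$.*

Truncating this series and sampling its terms is the algorithm EstEff-TranProb of [14], run with lazy walks. So on such a family, if any constant-query algorithm works, then that one does.

## 2 Related work

*Local estimation of resistances.* Andoni, Krauthgamer and Pogrow [2] treated regular expanders, and [14] allowed arbitrary degrees. Improvements followed in [17, 6, 18]. The closest result to ours is due to Cui, Wei and Yang [7]. For graphs with $m$ edges and spectral gap at least $\gamma$, they show that the query complexity is

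$$\tilde\Theta\big(\min\{m,\ \gamma^{-1}\varepsilon^{-2/3},\ \gamma^{-3}\varepsilon^{-2}/\min\{\deg(s),\deg(t)\}^2\}\big).$$

All three terms are $\Omega(n)$ in the two-clique example above. With no promise on the graph, $\Omega(n)$ queries are needed even for adjacent vertices [5]. The local solver of Feng, Li and Peng [10] for systems in $I+L$ has cost proportional to the maximum weighted degree.

*Monotone adversaries.* Testing an algorithm against seemingly helpful changes to its input is the idea behind semirandom models; see Feige and Kilian [9].

*Techniques that we borrow.* Our push procedure is a form of local push [1] and of the divisible sandpile [12]. Pushing followed by sampling, balanced at the scale $\varepsilon^{2/3}$, appears in [6, 7], building on [3]. Collisions of walks are used in [14] and intersections of trajectories in [4]. We allocate samples as in multilevel Monte Carlo [11]. Deriving random walk bounds from capacities is classical [13, 16]. Lemma 4.8 is in the spirit of expander pruning [15], and edge switchings are used for resistance lower bounds in [5].

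## 3 Preliminaries

Let $G=(V,E)$ have $n$ vertices and $m$ edges. Write $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$ and $\mathcal E_G(f)=\sum_{uv\in E}(f(u)-f(v))^2$. Then

$$R_G(s,t)=\langle\chi,L^\dagger\chi\rangle=\max_f\big[2(f(s)-f(t))-\mathcal E_G(f)\big].\tag{1}$$

By Thomson's principle, this is also the least energy of a unit flow from $s$ to $t$.

For disjoint nonempty sets $A,B$, the quantity $1/R_G(A,B)$ is the minimum of $\mathcal E_G(f)$ over all $f$ equal to $1$ on $A$ and $0$ on $B$. Enlarging the sets or adding edges cannot increase $R_G(A,B)$. Hence $R_G(A,B)\ge r$ implies $\min\{|A|,|B|\}\le N_G(r)$, and $N_G\le N_H$ whenever $G\supseteq H$.

If $H$ has maximum degree at most $\Delta$, the choice $f=\mathbf 1_A$ gives

$$R_H(A,B)\ge\frac1{\Delta|A|},\qquad N_H(r)\ge\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac1{\Delta r}\Big\rfloor\Big\}.\tag{2}$$

If $G$ has algebraic connectivity at least $a$ and $|A|=|B|=k$, then every admissible $f$, with mean $\bar f$, has $\mathcal E_G(f)\ge a\|f-\bar f\|_2^2\ge ak/2$. Therefore

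$$N_G(r)\le 2/(ar).\tag{3}$$

**Definition 3.1.** A *unit potential* is a function $\phi:V\to\mathbb R$ such that $\|L\phi\|_1\le2$ and each of $\{\phi>0\}$ and $\{\phi<0\}$ has at most $n/2$ vertices.

The second condition can always be met by adding a constant. If $\phi$ is a unit potential, so is $-\phi$.

**Lemma 3.2.** *Let $\phi$ be a unit potential, $y<z$ and $r>0$.*

*(a) $\phi$ changes by at most $1$ along an edge. The number of edges from $\{\phi>z\}$ to $\{\phi\le y\}$ is at most $(z-y)^{-1}$, and also at most $(z-y)^{-2}$.*

*(b) The function $f=\min\{1,(\phi-y)_+/(z-y)\}$ satisfies $\mathcal E_G(f)\le(z-y)^{-1}$.*

*(c) $|\{\phi\ge r\}|\le N_G(r)$, and $\mathrm{vol}(\{|\phi|>r\})\le2N_G(r/2)^2+8/r^2$.*

*Proof.* Since $L\phi$ sums to zero, for every level $x$ we have

$$\sum_{uv\in E:\ \phi(u)>x\ge\phi(v)}(\phi(u)-\phi(v))=\sum_{u:\ \phi(u)>x}(L\phi)(u)\le1 .$$

This gives (a), where the last bound uses $k\le k^2$ for integers $k\ge0$.

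An edge with $\phi(u)>\phi(v)$ contributes to $\mathcal E_G(f)$ at most $(\phi(u)-\phi(v))/(z-y)^2$ times the length of $[\phi(v),\phi(u))\cap[y,z]$. Integrating the display over $x\in[y,z]$ gives (b).

By (b), if $\{\phi\ge r\}$ is nonempty, its resistance to $\{\phi\le0\}$ is at least $r$. The latter set has at least $n/2$ vertices, so the former has at most $N_G(r)$. Since $G$ is simple, (a) gives $\mathrm{vol}(\{\phi>r\})\le|\{\phi>r/2\}|^2+4/r^2$. Adding the same bound for $-\phi$ proves (c). ∎

**Random walks.** Let $X\subsetneq V$, $U=V\setminus X$ and $\mu=\mathrm{vol}(U)$. Let $W$ be the transition matrix of the lazy random walk observed only while it is in $U$. For $X=\emptyset$ this is $(I+P)/2$. The chain $W$ is irreducible and reversible with respect to the degrees. Also $W(u,u)\ge1/2$, so its eigenvalues lie in $[0,1]$. Once the adjacency lists of $X$ are stored, a step of $W$ costs $O(1)$ queries.

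On $U$, define

$$M_i=W^iD^{-1},\qquad\beta_i=\max_{u,v}|M_i(u,v)-1/\mu| .$$

The matrix with entries $M_i(u,v)-1/\mu$ is symmetric and positive semidefinite, and its diagonal is nonincreasing in $i$. So $\beta_i$ is attained on the diagonal and is nonincreasing.

Let $\rho(\ell)$ be the supremum of $\max_U W^\ell\phi-\min_UW^\ell\phi$ over unit potentials with $L\phi=0$ on $X$. This is also nonincreasing.

Suppose that $\nu$ is supported on $U$, sums to zero, and has $\|\nu\|_1\le2$. Then $\phi=L^\dagger\nu$ is harmonic on $X$, so $(I-W)\phi=\frac12D^{-1}\nu$ on $U$. Telescoping gives a version of the series used in [14]:

$$\langle\nu,L^\dagger\nu\rangle=\frac12\sum_{i\ge0}\langle\nu,M_i\nu\rangle,\qquad 0\le\frac12\sum_{i\ge\ell}\langle\nu,M_i\nu\rangle=\langle\nu,W^\ell\phi\rangle\le\rho(\ell).\tag{4}$$

We will also use the following result.

**Lemma 3.3** (Feige [8]). *In a graph without isolated vertices, the degrees of $O(\sqrt n)$ random vertices suffice to estimate $m$ within a factor $3$ with probability at least $0.99$.*

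## 4 The Local Algorithms

### 4.1 Algorithms based on level sets of potentials

**High-level idea.** By Lemma 3.2(c), the region where a potential is large has small volume, however many edges were added. We show that this forces the tail in (4) to become small, whether or not the walk has mixed. The first algorithm spreads the unit masses at $s$ and $t$ until the remaining energy is $O(\varepsilon)$. The second stops at energy $O(\varepsilon^{2/3})$ and estimates the rest by random walks.

Both algorithms use the following assumption, which we establish in Section 4.2. Its parameters are $\varepsilon\in(0,1]$, $w\ge1$ and $\alpha\in\{0,1\}$. We write

$$\theta=\varepsilon^{2/3},\qquad w_*=w(\theta/\varepsilon)^{\alpha/2},\qquad\Lambda=\lceil\log_2(2w_*/\varepsilon)\rceil .$$

**Assumption 4.1.** *The algorithm holds a set $X$, possibly empty, together with its adjacency lists. Every unit potential satisfies*

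$$\mathrm{vol}(\{|\phi|>r\}\setminus X)\le(w/r)^2\max\{1,\theta/r\}^{\alpha}\qquad\text{for all }r\ge\varepsilon .$$

The right side is at most $(w_*/r)^2$.

**The first algorithm: Spread.**

**Theorem 4.2.** *Under Assumption 4.1, Algorithm 1 with $\eta=\varepsilon/\lceil w_*^2/\varepsilon\rceil$ returns $R_G(s,t)\pm O(\varepsilon)$ using $O(\mathrm{vol}(X)+w_*^2/\varepsilon^2)$ queries.*

For $v\in U$, let $e_v$ be the function that equals $\mathbf 1_v$ on $U$ and is harmonic on $X$.

> **Algorithm 1: Spread$(\eta)$**
>
> 1. Test by a truncated breadth-first search whether $m\le\mathrm{vol}(X)+1/\eta$. If so, return $R_G(s,t)$ exactly.
> 2. For each $x\in\{s,t\}$:
>    - Set $p_x=(L_{XX})^{-1}\mathbf 1_x$ on $X$ and $p_x=0$ on $U$, with $p_x=0$ if $x\notin X$. Maintain $\nu_x=\mathbf 1_x-Lp_x$.
>    - While some $v\in U$ has $\nu_x(v)>2\eta\deg(v)$, *push* $v$ by adding $\frac\eta2e_v$ to $p_x$.
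> 3. Put $p=p_s-p_t$ and $\nu=\nu_s-\nu_t$. Return $\langle p,\chi+\nu\rangle$.

**Proof of Theorem 4.2.** We first describe the outcome of the pushes.

**Lemma 4.3.** *Algorithm 1 terminates and makes $O(\mathrm{vol}(X)+1/\eta)$ queries. If it passes line 1, then $\mu\ge m$, each final $\nu_x$ is a probability distribution on $U$ with $\nu_x\le2\eta\deg$, and*

$$R_G(s,t)=\langle p,\chi+\nu\rangle+\langle\nu,L^\dagger\nu\rangle.\tag{5}$$

*Proof.* After line 1 we have $\mu=2m-\mathrm{vol}(X)>m+1/\eta$. Initially $\nu_x$ is the law of the first vertex of $U$ visited by a walk from $x$. By reversibility, $Le_v=2\deg(v)(\mathbf 1_v-W(v,\cdot))$. So a push moves mass $\eta\deg(v)$ from $v$ along one step of $W$.

A pushed vertex keeps mass at least $\eta\deg(v)$ from then on. Hence the pushed vertices have total volume at most $1/\eta$. The algorithm needs only their lists, the lists of $X$, and the degrees of $s$, $t$ and the vertices in these lists.

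If $v$ were pushed infinitely often, so would be every $u$ with $W(v,u)>0$, and hence all of $U$. This is impossible because $\mu>1/\eta$. Finally, (5) follows by substituting $\chi=Lp+\nu$ in (1). ∎

The next lemma replaces the spectral gap.

**Lemma 4.4.** *Let $0<r\le1\le b$. Suppose that $\mathrm{vol}(\{|\phi|>y\}\setminus X)\le(b/y)^2$ for all unit potentials $\phi$ and all $y\ge r$. Then $\rho(0)\le2b$, and for every $\ell\ge1$,*

$$\rho(\ell)\le\max\{4r,\ 136b^2/\ell\},\qquad\ell\beta_\ell\le\max\{16r,\ 1088b^2/\ell\}.$$

*Proof.* A set of volume less than $1$ is empty, so $|\phi|\le b$ on $U$ and $\rho(0)\le2b$.

Apply (4) to $\nu=\mathbf 1_v-\pi$, where $\pi$ is the stationary distribution of $W$. Here $\langle\nu,M_i\nu\rangle=M_i(v,v)-1/\mu$, which is nonnegative and nonincreasing. Therefore

$$\beta_{\ell+\ell'}\le\frac{2\rho(\ell)}{\ell'+1}.\tag{6}$$

For $y\ge r$, write $\phi=\phi_1+\phi_2$, where $\phi_1$ is $\phi$ clipped to $[-y,y]$. Then

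$$\sum_{v\in U}\deg(v)|\phi_2(v)|\le\int_y^\infty(b/z)^2\,dz=b^2/y .$$

Thus $W^i\phi_2$ is within $\beta_ib^2/y$ of a constant, while $|W^i\phi_1|\le y$. With (6), this gives

$$\rho(\ell+\ell')\le2y+\frac{4b^2\rho(\ell)}{y\,\ell'}.\tag{7}$$

We claim that for each $y\ge r$ some integer $\ell_y\le34b^2/y$ has $\rho(\ell_y)\le4y$. For $y\ge b/2$, take $\ell_y=0$. For smaller $y$, assume the claim for $2y$ and put

$$\ell_y=\ell_{2y}+\lceil16b^2/y\rceil\le17b^2/y+17b^2/y .$$

Then (7) gives $\rho(\ell_y)\le2y+2y$, proving the claim.

Choosing $y=\max\{r,34b^2/\ell\}$ bounds $\rho(\ell)$. The last assertion follows because (6) gives $\ell\beta_\ell\le4\rho(\lceil\ell/2\rceil)$. ∎

Now let $\ell=\lceil w_*^2/\varepsilon\rceil$. By Lemma 4.3, $\langle\nu,M_i\nu\rangle\le\|\nu\|_1\|D^{-1}\nu\|_\infty\le4\eta$. Using (4), and Lemma 4.4 with $r=\varepsilon$ and $b=w_*$, we get

$$0\le\langle\nu,L^\dagger\nu\rangle\le2\eta\ell+\rho(\ell)\le138\varepsilon .$$

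Together with (5), this proves Theorem 4.2. ∎

**The second algorithm: Spread-Collide.**

**Theorem 4.5.** *Under Assumption 4.1, Algorithm 2 returns $R_G(s,t)\pm O(\varepsilon)$ with probability at least $9/10$. It uses*

$$O\big(\mathrm{vol}(X)+w^2\varepsilon^{-4/3}+\Lambda^4w_*^2/\varepsilon\big)$$

*queries.*

A *signed walk* is a sequence $\xi_i=\mathbf 1_{x_i}-\mathbf 1_{y_i}$, where $(x_i)$ and $(y_i)$ are independent $W$-walks started from $\nu_s$ and $\nu_t$. Thus $\mathbb E\xi_i=DM_i\nu$. For two signed walks put

$$F_\ell(\xi,\zeta)=\frac1\ell\sum_{\ell\le i<2\ell}\ \sum_{i':\ 4\ell\le i+i'<8\ell}\langle\xi_i,D^{-1}\zeta_{i'}\rangle .$$

The sum has $4\ell^2$ terms, all with $i,i'\in[\ell,7\ell)$.

> **Algorithm 2: Spread-Collide**
>
> 1. Put $\ell_j=2^j\lceil w^2/\theta\rceil$ for $j\ge0$. Run Spread$(\theta/\ell_0)$, and stop if it answered in its line 1.
> 2. Put $\ell_{\max}=w_*^2/\varepsilon$. If $n\le w_*^2/\varepsilon^2$, use Lemma 3.3 to obtain $\hat m\in[2m,18m]$, and replace $\ell_{\max}$ by $\min\{\ell_{\max},\,48\Lambda w_*\sqrt{\hat m}\}$.
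> 3. Let $Z_*$ be the average of $\sum_{i<4\ell_0}\langle\xi_i,D^{-1}\nu\rangle$ over $\lceil1/\theta\rceil$ independent signed walks.
> 4. For each $j$ with $\ell_j\le\ell_{\max}$, draw two fresh groups of $k_j=\lceil2^{-3j/2}/\theta+\Lambda^3w_*^2/(\varepsilon\ell_j)\rceil$ independent signed walks. Let $Z_j$ be the average of $F_{\ell_j}$ over the $k_j^2$ pairs with one walk from each group.
> 5. Return $\langle p,\chi+\nu\rangle+\frac12\big(Z_*+\sum_jZ_j\big)$.

**Proof of Theorem 4.5.** Let $J$ be the number of indices used in line 4. Then $J=O(\Lambda)$ and $\ell_J>\ell_{\max}$. Lines 1 and 3 cost $O(\mathrm{vol}(X)+w^2/\theta^2)$ queries, and line 2 costs $O(w_*/\varepsilon)$. Line 4 costs

$$O\Big(\sum_jk_j\ell_j\Big)=O(w^2/\theta^2+\Lambda^4w_*^2/\varepsilon).$$

Assume from now on that the estimate in line 2, if computed, is correct. We record two bounds:

$$\beta_i\le1088\,w_*^2/i^2\quad(1\le i\le12w_*^2/\varepsilon),\qquad\ell_{\max}^2/\mu=O(\Lambda^2w_*^2).\tag{8}$$

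The first is Lemma 4.4 with $r=\varepsilon$ and $b=w_*$. The second follows from $\hat m\le18\mu$ if $\hat m$ was computed. Otherwise it follows from $\mu\ge m\ge n/2>w_*^2/(2\varepsilon^2)$.

**Claim 4.6.** *The output has bias $O(\varepsilon)$.*

*Proof.* Since $M_iDM_{i'}=M_{i+i'}$, we have

$$\mathbb EZ_*=\sum_{i<4\ell_0}\langle\nu,M_i\nu\rangle,\qquad\mathbb EZ_j=\sum_{4\ell_j\le i<8\ell_j}\langle\nu,M_i\nu\rangle .$$

By (4) and (5), the bias is at most $\rho(4\ell_J)$. If $\ell_{\max}=w_*^2/\varepsilon$, this is $O(\varepsilon)$ by Lemma 4.4.

Otherwise let $i_0=\lceil47w_*\sqrt\mu\rceil\le\ell_{\max}/\Lambda$. By (8), any two rows of $W^{i_0}$ have total variation distance at most $\mu\beta_{i_0}\le1/2$. So applying $W^{i_0}$ at least halves the difference between the maximum and minimum of a function. Hence $\rho(4\ell_J)\le2^{-\Lambda}\cdot2w_*\le\varepsilon$. ∎

**Claim 4.7.** *The output has variance $O(\varepsilon^2)$.*

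*Proof.* Each sample in line 3 has absolute value at most $4\ell_0\cdot4\eta=16\theta$. Thus $\mathrm{Var}\,Z_*\le256\theta^3=256\varepsilon^2$.

Fix $j<J$, and write $\ell=\ell_j$ and $F=F_\ell(\xi,\zeta)$. Two terms of $Z_j$ that share no signed walk are independent, so

$$\mathrm{Var}\,Z_j\le\frac{\mathrm{Var}\,\mathbb E[F\mid\xi]+\mathrm{Var}\,\mathbb E[F\mid\zeta]}{k_j}+\frac{\mathbb EF^2}{k_j^2}.\tag{9}$$

*The first term.* As $\nu$ sums to zero, $\|M_i\nu\|_\infty\le2\beta_\ell$ for $i\ge\ell$. Both conditional expectations therefore have absolute value at most $16\ell\beta_\ell$.

Put $r_j=\theta2^{-j/(1+\alpha)}$. From $\ell_j\le w_*^2/\varepsilon$ we get $2^j\le(\theta/\varepsilon)^{1+\alpha}$, so $r_j\ge\varepsilon$. Apply Lemma 4.4 with $r=r_j$ and $b^2=w^2(\theta/r_j)^\alpha$. Since $b^2/\ell\le r_j$, it gives $\ell\beta_\ell=O(r_j)$.

If $\alpha=0$, then $r_j^2/k_j\le\theta^32^{-j/2}$. If $\alpha=1$, then $w_*^2/\varepsilon=w^2/\theta^2$, so $k_j\ge\Lambda^32^{-j-1}/\theta$ and $r_j^2/k_j\le2\theta^3/\Lambda^3$. In both cases the first terms of (9) sum to $O(\varepsilon^2)$.

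*The second term.* Take two independent $W$-walks with arbitrary initial distributions. Let $\omega(u)$ and $\omega'(u)$ count their visits to $u$ at times in $[\ell,7\ell)$, and put

$$S=\frac1\ell\sum_u\frac{\omega(u)\omega'(u)}{\deg(u)} .$$

Then $|F|$ is at most a sum of four variables of this form.

Let $\Gamma=\sum_{i<6\ell}M_i$ and $\kappa=\beta_\ell+1/\mu$. The Markov property at the earlier of two visits gives

$$\mathbb E[\omega(u)\omega(v)]\le\Gamma(u,v)\big(\deg(v)\,\mathbb E\omega(u)+\deg(u)\,\mathbb E\omega(v)\big)\le12\ell\kappa\deg(u)\deg(v)\Gamma(u,v).$$

Use the last bound for $\omega$ and the middle one for $\omega'$. Since $\sum_u\omega'(u)=6\ell$,

$$\mathbb ES^2\le\frac{24\kappa}\ell\sum_u\mathbb E\omega'(u)\sum_v\deg(v)\Gamma(u,v)^2\le144\kappa\max_u\sum_{i,i'<6\ell}M_{i+i'}(u,u).$$

By (8) and $\beta_0\le1$, the last sum is at most

$$\sum_{i<12\ell}(i+1)\beta_i+36\ell^2/\mu=O(\Lambda^2w_*^2).$$

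Also $\kappa=O(\Lambda^2w_*^2/\ell^2)$ by (8). Hence $\mathbb EF^2=O(\Lambda^4w_*^4/\ell^2)$, and the second term of (9) is $O(\varepsilon^2/\Lambda^2)$. Summing over the independent estimators proves the claim. ∎

Theorem 4.5 now follows from Chebyshev's inequality. ∎

### 4.2 Algorithms based on the backbone

**Proof of Theorem 1.2.** By (3) and Lemma 3.2(c), $\mathrm{vol}(\{|\phi|>r\})\le40/(ar)^2$. So Assumption 4.1 holds with $X=\emptyset$, $\alpha=0$ and $w=7/a$. Apply Theorems 4.2 and 4.5 after dividing $\varepsilon$ by a constant.

For the operation count, note that $\|Lp_x\|_1\le2$, so $p_x$ changes by at most $1$ along an edge. Its support is a proper subset of $V$ with at most $1/\eta$ vertices, so $p_x\le1/\eta$. Each vertex is therefore pushed at most $2/\eta^2$ times. All other steps take time polynomial in the query bound. ∎

A general backbone may contain a few large, poorly attached pieces, which would make $w$ too large. We remove their effect by reading them in advance.

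**Lemma 4.8.** *Let $\sigma\in(0,1]$, let $K\ge\max\{N_H(\sigma),1/\sigma\}$ be an integer, and suppose $n>5K$. Given $H$ and $O(K^2)$ queries to $G\supseteq H$, one can deterministically find a set $X$ of volume at most $12K^2$, with its adjacency lists, such that every unit potential of $G$ satisfies*

$$\mathrm{vol}(\{|\phi|>r\}\setminus X)\le(33\sigma K/r)^2\qquad\text{for all }r\ge4\sigma .$$

*Proof.* We first build a set $Y$ from $H$ alone. Call $f:V\to[0,1]$ a *trap of size $k$* for $Y$ if

$$1\le k=|\{f=1\}\setminus Y|\le K,\qquad|\{f>0\}\setminus Y|\le2k,\qquad\mathcal E_H(f)\le\frac k{2\sigma K}.$$

Start with $Y=\emptyset$. While a trap exists, add its support to $Y$.

Suppose that the total size of the chosen traps exceeds $K$ at some point. The first time it does, it is at most $2K$, and $|Y|\le4K$. The pointwise maximum of these traps equals $1$ on more than $K$ vertices and $0$ on at least $n-4K>K$ vertices. Its energy in $H$ is at most the sum of their energies, which is at most $1/\sigma$. This contradicts $N_H(\sigma)\le K$. So the process ends with $|Y|\le2K$ and no trap left.

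Let $\phi$ be a unit potential of $G$, and put $n_j=|\{\phi\ge2^j\sigma\}\setminus Y|$ for $j\ge0$. By Lemma 3.2(c), $n_j\le K$. Choose $j$ maximizing $2^jn_j$, and suppose that $2^jn_j>4K$. Then $j\ge1$ and $n_{j-1}\le2n_j$. The function $f$ of Lemma 3.2(b) with $y=2^{j-1}\sigma$ and $z=2^j\sigma$ has

$$\mathcal E_H(f)\le\mathcal E_G(f)\le\frac2{2^j\sigma}<\frac{n_j}{2\sigma K}.$$

It is therefore a trap of size $n_j$, a contradiction. So $n_j\le4K/2^j$ for all $j$, and

$$|\{\phi\ge r\}\setminus Y|\le8\sigma K/r\qquad(r\ge\sigma).\tag{10}$$

Now let $Y'$ consist of the vertices of $Y$ whose degree in $G$ is at most $2K$. Let $X$ consist of $Y'$ and all vertices having at least half of their neighbors in $Y'$. Then $\mathrm{vol}(X)\le3\,\mathrm{vol}(Y')\le12K^2$, and $O(K^2)$ queries reveal $X$ and its lists.

By Lemma 3.2, a vertex with $\phi>2\sigma$ has at most $K$ neighbors in $\{\phi>\sigma\}$ and at most $1/\sigma\le K$ others. So if it lies in $Y$, it lies in $Y'$.

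Fix $r\ge4\sigma$, and put $A=\{\phi>r\}\setminus X$ and $A'=\{\phi>r/2\}\setminus Y'$. Then $A\subseteq A'$ and $A'\cap Y=\emptyset$, so $|A'|\le16\sigma K/r$ by (10). More than half of the neighbors of each vertex of $A$ lie outside $Y'$, and hence in $A'$ or in $\{\phi\le r/2\}$. By Lemma 3.2(a),

$$\mathrm{vol}(A)\le2\big(|A'|^2+4/r^2\big)\le520(\sigma K/r)^2 .$$

Adding the same bound for $-\phi$ completes the proof. ∎

**Proof of the upper bounds in Theorem 1.1.** For the randomized bound, let $\varepsilon\le1/8$, $\sigma=\varepsilon^{2/3}$ and

$$K=\big\lceil\max\{Q_H(\varepsilon)^{1/2},\,1/\sigma\}\big\rceil .$$

We have $Q_H(\varepsilon)\ge N_H(\sigma)^2$, so (2) gives $\min\{n,K\}^2=O(Q_H(\varepsilon))$, with a constant depending on $\Delta$. If $n\le5K$, read all of $G$. Otherwise take $X$ from Lemma 4.8.

For $8\varepsilon\le r\le4\sigma$, the definition of $Q_H$ gives $N_G(r/2)^2\le N_H(r/4)^2\le64K^2\sigma^3/r^3$. By Lemma 3.2(c),

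$$\mathrm{vol}(\{|\phi|>r\})\le40(\sigma K/r)^2(4\sigma/r).$$

With Lemma 4.8, this shows that Assumption 4.1 holds with accuracy $8\varepsilon$, so that $\theta=4\sigma$, and with $\alpha=1$ and $w=33\sigma K$. Theorem 4.5 then uses $O(K^2\log^4K)$ queries.

For the deterministic bound, take $\sigma=\varepsilon$ and $K=\max\{N_H(\varepsilon),\lceil1/\varepsilon\rceil\}$. By (2), $\min\{n,K\}=O(N_H(\varepsilon))$. Again read $G$ if $n\le5K$. Otherwise Lemma 4.8 gives Assumption 4.1 with accuracy $4\varepsilon$, $\alpha=0$ and $w=33\varepsilon K$. Theorem 4.2 then uses $O(K^2)$ queries. ∎

## 5 Lower Bounds

In this section, constants may depend on $\Delta$. The idea is to plant cliques on two sets that are electrically far apart in $H$, and to hide a few edges between them.

### 5.1 The construction

Let $A=\{s_1,\dots,s_N\}$ and $B=\{t_1,\dots,t_N\}$ be disjoint, with $N$ large, and put $s=s_1$ and $t=t_1$. Call a pair $\{i,j\}$ of distinct indices *free* if none of $s_is_j$, $t_it_j$, $s_it_j$, $s_jt_i$ is an edge of $H$. The number $T$ of free pairs is at least $\binom N2-\Delta N\ge N^2/3$.

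For $x\in\{0,1\}^T$, define $G_x\supseteq H$ as follows. First complete $A$ and $B$ to cliques. Then, for each free pair whose bit is $1$, replace $s_is_j,t_it_j$ by $s_it_j,s_jt_i$ in the same positions of the adjacency lists.

The degrees do not depend on $x$, and each query depends on at most one bit of $x$. Writing $R_x=R_{G_x}(A,B)$, we have

$$1/R_x=1/R_H(A,B)+2|x|.\tag{11}$$

**Lemma 5.1.** *If every index lies in at most $h$ switched pairs, where $1\le h\le N/4$, then*

$$R_{G_x}(s,t)=R_x+\frac2N\pm O\Big(\frac hN\Big(R_x+\frac1N\Big)\Big).$$

*Proof.* Let $\psi$ equal $R_x$ on $A$ and $0$ on $B$, and be harmonic elsewhere. Its gradient is a unit flow from $A$ to $B$ of energy $R_x$ that uses no edge inside $A$ or inside $B$. The restriction $g$ of $L\psi$ to $A$ is a probability vector with entries at most $(\Delta+h)R_x$. The same holds for $-L\psi$ on $B$.

The graph $G_x[A]$ is a clique minus a graph of maximum degree at most $h$, so its algebraic connectivity is at least $N-2h$. The demand $\mathbf 1_s-g$ can therefore be routed inside $A$ with energy at most

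$$\frac{\|\mathbf 1_s-g\|_2^2}{N-2h}\le\frac{1+(\Delta+h)R_x}{N-2h}.$$

Doing the same in $B$ and applying Thomson's principle gives the upper bound.

For the lower bound, insert $f=\psi+\chi/N$ in (1). We have $f(s)-f(t)=R_x+2/N$ and

$$\mathcal E_{G_x}(f)\le R_x+4(\Delta+h)R_x/N+2(N+\Delta)/N^2 .\qquad∎$$

### 5.2 Query bounds

**Lemma 5.2.** *Suppose that $R_H(A,B)\ge r\ge1/(\Delta N)$, that $r$ is below a sufficiently small constant, and that $r^{3/2}\le\delta\le r$. Then, for a constant $c>0$, estimating $R_{G_x}(s,t)$ within $c\delta$ requires $\Omega(N^2r^3/\delta^2)$ queries.*

*Proof.* Put $k_0=1000/r$, $z=1000\delta/r^2\le k_0$ and $k_1=k_0+z$. In case $i\in\{0,1\}$, draw the bits of $x$ independently with mean $p_i=k_i/T$. For small $r$ we have $p_i\le6000\Delta^2r\le1/2$.

By Chebyshev's inequality, $|x|$ is within $z/4$ of $k_i$ except with probability $16k_i/z^2\le0.032$. Let $h=\lceil r^{-1/4}\rceil$. The probability that some index lies in $h$ or more switched pairs is at most

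$$N(Np_i)^h/h!\le(6000/r)(6000\Delta)^{h-1}/h!,$$

which tends to $0$ as $r\to0$. So with probability at least $0.95$, the weight is within $z/4$ of $k_i$ and Lemma 5.1 applies with this $h$.

On this event $R_x\le r$. Since $1/N\le\Delta r$, the error term in Lemma 5.1 is $O(hr^2)=O(r^{1/4}\delta)$. By (11), the ranges of $R_x$ in the two cases are separated by $\Omega(zr^2)=\Omega(\delta)$. For small $r$ and $c$, an estimate within $c\delta$ therefore identifies the case with probability at least $0.85$.

By the chain rule, the Kullback–Leibler divergence between the two distributions of a transcript of $q$ adaptive queries is at most

$$q\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{2qz^2}{k_0T}=O\Big(\frac{q\delta^2}{N^2r^3}\Big).$$

Pinsker's inequality forces this to be $\Omega(1)$. ∎

**Proof of the lower bounds in Theorem 1.1.** Let $r_1\in[\varepsilon,\varepsilon^{2/3}]$, and let $A,B$ be sets attaining $N=N_H(r_1)$. By (2), $N$ is large when $n$ and $1/\varepsilon$ are large. Also by (2), Lemma 5.2 applies with

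$$r=\max\{r_1,1/(\Delta N)\},\qquad\delta=\max\{\varepsilon,r^{3/2}\}.$$

Since $\delta\ge\varepsilon$ and $r^3/\delta^2\ge r_1^3/\varepsilon^2$, taking the supremum over $r_1$ proves the randomized bound.

For the deterministic bound, let $A,B$ attain $N=N_H(\varepsilon)$, and run the algorithm on $G_0$. If it makes fewer than $N^2/6$ queries, at least $N^2/6$ free pairs remain unread. A maximal matching among them has at least $N/12$ pairs. Let $x$ be its indicator vector. The algorithm gives the same answer on $G_x$ as on $G_0$.

We have $R_0\ge\max\{\varepsilon,1/(\Delta N)\}$, so (11) gives $R_x\le R_0/(1+1/(6\Delta))$. With $h=1$, the error terms of Lemma 5.1 are $O(R_0/N)$. The two values of the $s$–$t$ resistance thus differ by $\Omega(\varepsilon)$, and the algorithm errs on one of them. ∎

**Corollary 5.3.** *For every backbone of maximum degree at most $\Delta$ with $n$ large, estimating $R_G(s,t)$ for all $G\supseteq H$ within a sufficiently small constant relative error requires $\Omega(n)$ queries.*

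*Proof.* Take any disjoint $A,B$ of size $N=\lfloor n/2\rfloor$, and $r=\delta=1/(\Delta N)$. On the event used in the proof of Lemma 5.2, $R_{G_x}(s,t)=O(\delta)$. So that proof applies to small relative error and gives $\Omega(N^2r)=\Omega(n)$. ∎

The proof of Theorem 1.3 is in the appendix.

## 6 Conclusion

When edges may be added freely, the cost of estimating effective resistance locally is determined by the resistance profile of the backbone. For families closed under adding edges, a bounded profile is necessary and sufficient for constant-query estimation, even when the mixing time is unbounded. We leave open the exact logarithmic factor in Theorem 1.1, and whether its bounds can be attained by an efficient algorithm that knows only the profile of $H$.

## References

[1] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

[2] A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. ITCS 2019.

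[3] S. Banerjee, P. Lofgren. Fast bidirectional probability estimation in Markov models. NIPS 2015.

[4] A. Ben-Hamou, R. Oliveira, Y. Peres. Estimating graph parameters via random walks with restarts. SODA 2018.

[5] D. Cai, X. Chen, P. Peng. Effective resistances in non-expander graphs. arXiv:2307.01218.

[6] G. Cui, H. Wang, Z. Wei. Mixing time matters: accelerating effective resistance estimation via bidirectional method. arXiv:2503.02513.

[7] G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.

[8] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput. 35, 2006.

[9] U. Feige, J. Kilian. Heuristics for semirandom graph problems. J. Comput. Syst. Sci. 63, 2001.

[10] W. Feng, Z. Li, P. Peng. Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin–Johnsen model. arXiv:2509.13112.

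[11] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res. 56, 2008.

[12] L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal. 30, 2009.

[13] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[14] P. Peng, D. Lopatta, Y. Yoshida, G. Goranci. Local algorithms for estimating effective resistance. KDD 2021. arXiv:2106.03476.

[15] T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.

[16] A. Telcs. Upper bounds for transition probabilities on graphs and isoperimetric inequalities. arXiv:0801.2341.

[17] R. Yang, J. Tang. Efficient estimation of pairwise effective resistance. arXiv:2312.06123.

[18] Y. Yang, R.-H. Li, M. Liao, G. Wang. Improved algorithms for effective resistance computation on graphs. arXiv:2507.04674.

## Appendix: Missing Proofs of Section 1

**Proof of Theorem 1.3.**

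*Statement 2 implies statement 3.* Put $N(r)=\sup_{G\in\mathcal F}N_G(r)$, and let $\phi$ be a unit potential with $\phi(v)=y>0$. By Lemma 3.2(a), the first $\lfloor y\rfloor$ vertices of a path from $v$ to $\{\phi\le0\}$ have $\phi\ge1$. Applying Lemma 3.2(c) to $\pm\phi$ gives $|\phi|\le N(1)+1$.

Consequently, for $\varepsilon\le1$, Lemma 4.4 applies with $X=\emptyset$, $r=\varepsilon/4$ and

$$b^2=(N(1)+1)^2\big(2N(r/2)^2+8/r^2\big).$$

By (4), the tail of the series after $\lceil136b^2/\varepsilon\rceil$ terms is at most $\varepsilon$.

*Statement 3 implies statement 1.* Each term is a signed sum of four transition probabilities divided by degrees. A bounded number of terms can be estimated to any fixed accuracy with a bounded number of walks, as in [14].

*Statement 1 implies statement 2.* Suppose that $N_H(r)$ is unbounded over $H\in\mathcal F$ for some $r$. Take $H\in\mathcal F$ and sets $A=\{s_i\}$, $B=\{t_i\}$ of large size $N$ with $R_H(A,B)\ge r$. At most $1/r$ edges of $H$ join $A$ to $B$.

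Let $G$ be $H$ with both sets completed to cliques, so that $R_G(s_1,t_1)\ge r$. Obtain $G'$ from $G$ by choosing $k=\lceil4/r\rceil$ of the missing edges $s_it_i$ uniformly at random and appending them to the adjacency lists. Both graphs lie in $\mathcal F$. Sending flow $1/k$ across each new edge, and routing it inside the cliques, gives

$$R_{G'}(s_1,t_1)\le1/k+4/N\le r/2 .$$

An algorithm with error $r/5$ must distinguish $G$ from $G'$. With the same random choices, its two runs coincide unless the run on $G$ queries an endpoint of a new edge. With $q$ queries this has probability at most $qk/(N-1/r)$. So $q$ cannot be bounded independently of $N$. ∎

**The profiles in the table.** For bounded-degree expanders, combine (2) and (3). For the path, the two halves show that $N_H(r)=\lfloor n/2\rfloor$ for $r\le1$.

On the torus $\mathbb Z_k^d$ with fixed $d\ge3$, the standard Sobolev–Poincaré inequality states that $\|f-\bar f\|_{2d/(d-2)}^2=O(\mathcal E_H(f))$, uniformly in $k$. If $f$ equals $1$ on $N$ vertices and $0$ on $N$ others, then $|f-\bar f|\ge1/2$ on at least $N$ vertices. Hence $N_H(r)=O(r^{-d/(d-2)})$.

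Conversely, take a cube of side $b\le k/4$, and let $f$ fall linearly from $1$ on the cube to $0$ at distance $b$ from it. This function has energy $O(b^{d-2})$ and vanishes on at least $b^d$ vertices. Therefore $N_H(r)=\Theta(\min\{n,r^{-d/(d-2)}\})$ for small $r$.

In the definition of $Q_H$, the power of $r$ is then $3-2d/(d-2)$. So, up to constants, the supremum is attained at $r=\varepsilon$ when $d\le6$ and at $r=\varepsilon^{2/3}$ when $d\ge6$.
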